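# The Worst-Case Rate of Fictitious Play in Large Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how slowly fictitious play can converge in zero-sum games with many actions. In every $n\times n$ game with payoffs in $[-1,1]$, and under every tie-breaking rule, the duality gap after $t$ rounds is $O((\ln n/\ln t)^{3/2})$. For $n\le t\le\exp(n^c)$, this bound is attained up to an absolute constant by a symmetric game in which every best response after the first round is unique. Equivalently, for $n^{-c}\le\varepsilon\le c$, the worst-case number of rounds needed for accuracy $\varepsilon$ is $n^{\Theta(\varepsilon^{-2/3})}$.

**Keywords:** learning in games, fictitious play, duality gap, entropy, mutually unbiased bases

## 1 Introduction

Fictitious play, proposed by Brown (1951), is the learning rule in which each player of a repeated game best responds to the empirical distribution of the opponent's past actions. In a zero-sum game with payoff matrix $A\in[-1,1]^{n\times n}$, its progress is measured by

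$$
\operatorname{gap}_t:=\max_i\,(A\bar y_t)_i-\min_j\,(A^\top\bar x_t)_j, \tag{1}
$$

where $\bar x_t$ and $\bar y_t$ are the empirical strategies after $t$ rounds. The quantity (1) is called the duality gap. The basic complexity question is how many rounds, as a function of $n$ and $\varepsilon$, are needed to bring it below $\varepsilon$.

Convergence was proved by Robinson (1951). Shapiro (1958) extracted from her proof the rate $O(t^{-1/(2n-2)})$, which becomes small only when $t$ is exponential in $n$. Karlin (1959) conjectured the rate $O(t^{-1/2})$. Abernethy et al. (2021) confirmed it for diagonal games with lexicographic tie-breaking.

In general the conjecture is false. Daskalakis and Pan (2014) obtained the rate $\Theta(t^{-1/n})$ with adversarial tie-breaking, and Wang (2025) obtained $\Omega(t^{-1/3})$ without ties. Abernethy et al. (2026) obtained arbitrarily slow polynomial rates without ties. These results describe a fixed game as $t\to\infty$. They do not determine the behavior in large games at moderate accuracy, the regime in which multiplicative weights needs only $O(\varepsilon^{-2}\ln n)$ rounds.

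This paper settles that regime, down to accuracies that are polynomially small in $n$. We prove the following.

- **An upper bound for every tie-breaking rule.** Simultaneous and alternating fictitious play both satisfy $\operatorname{gap}_t\le\varepsilon$ for all $t\ge n^{C\varepsilon^{-2/3}}$ (Theorem 1).
- **A matching lower bound.** For $n^{-c}\le\varepsilon\le c$, simultaneous fictitious play can have gap at least $\varepsilon$ in each of the first $n^{c\varepsilon^{-2/3}}$ rounds (Theorem 2). The exponent $2/3$ is therefore optimal, even for the best iterate.
- **No dependence on ties.** The lower bound has unique best responses after the first round. This follows from a general lemma that builds an efficiently computable tie-breaking rule into the payoff matrix (Lemma 6).

## 2 Preliminaries

Throughout, $n\ge2$. The letters $C$ and $c$, with or without subscripts, denote positive absolute constants. Those without subscripts may change from line to line. We write $e_a$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. A matrix $G$ is *skew* if $G^\top=-G$.

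Let $H$ denote entropy and $\operatorname{KL}$ relative entropy, both in nats. We use the inequalities

$$
\operatorname{KL}(p\|q)\ge\tfrac12\|p-q\|_1^2,\qquad \operatorname{KL}(p\|q)\ge-\ln q(\operatorname{supp}p)\ge q(\{a:p(a)=0\}). \tag{2}
$$

The first is Pinsker's inequality, and the second follows from Jensen's inequality. If $\bar p$ is the mean of $p_1,\dots,p_L$, then

$$
\frac1L\sum_{l}\operatorname{KL}(p_l\|\bar p)=H(\bar p)-\frac1L\sum_lH(p_l). \tag{3}
$$

A *circuit* consists of input nodes and two-input NAND gates, and its size is its number of nodes. A polynomial-time algorithm can be simulated by circuits of polynomial size (Arora and Barak, 2009, Chapter 6).

## 3 Fictitious Play

The first actions $i_1,j_1$ are arbitrary. In round $t+1$,

$$
\begin{aligned}
&\text{the row player chooses } i_{t+1}\in\arg\max_i\,(A\bar y_t)_i,\\
&\text{the column player chooses } j_{t+1}\in\arg\min_j\,(A^\top\bar x_t)_j.
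\end{aligned}
$$

This is the *simultaneous* version. In the *alternating* version, the column player uses $\bar x_{t+1}$ in place of $\bar x_t$.

Both versions can be described by a single sequence of actions.

**Definition 1 (Deficit).** Let $G$ be a skew matrix on a finite set $S$, with entries in $[-1,1]$, and let $a_1,a_2,\dots\in S$. Put

$$
U_t:=\sum_{s\le t}Ge_{a_s},\qquad h_t:=\max_aU_t(a),\qquad r_t:=h_t\mathbf 1-U_t\ge0.
$$

We call $r_t(a)$ the deficit of $a$ at time $t$. Note that $h_0=0$ and $|h_t-h_{t-1}|\le1$.

The next lemma uses von Neumann's symmetrization (see Gale et al., 1950).

**Lemma 1.** *Consider either version of fictitious play. Let $S=\{1,\dots,n\}^2$, $a_t=(i_t,j_t)$, and $G((i,j),(i',j'))=\frac12(A_{ij'}-A_{i'j})$. Then for all $t\ge1$,*

$$
\operatorname{gap}_t=2h_t/t,\qquad r_t(a_t)\le1.
$$

All lemmas are proved in the appendices.

## 4 Upper Bound

**Theorem 1 (Upper Bound).** *For every $A\in[-1,1]^{n\times n}$, every run of simultaneous or alternating fictitious play satisfies*

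$$
\operatorname{gap}_t\le C\left(\frac{\ln n}{\ln t}\right)^{3/2},\qquad\forall t\ge2.
$$

We work in the setting of Lemma 1. The *slope* of a window $(t_0,t_0+T]$ is $(h_{t_0+T}-h_{t_0})/T$. Fix a window and shift time so that $t_0=0$. Define

$$
z_t:=(e_{a_t},\,h_t-h_{t-1}),\qquad1\le t\le T,
$$

and extend this sequence $T$-periodically to $\mathbb Z$. We use the norm $\|(p,\sigma)\|:=\|p\|_1+|\sigma|$. The symbol $\mathbb E$ denotes the average over $t\in\{1,\dots,T\}$, so it is invariant under time shifts.

For $k\ge0$, let $z_{t,k}=(p_{t,k},\sigma_{t,k})$ be the mean of $z_s$ over $t-2^k<s\le t$. With $\Phi(p,\sigma):=H(p)-\sigma^2/2$, define

$$
\begin{aligned}
\kappa_k&:=\mathbb E\,\Phi(z_{t,k+1})-\mathbb E\,\Phi(z_{t,k}),\\
\mu_{j,k}(t)&:=p_{t,k}(\{a:p_{t,j}(a)=0\}),\qquad j<k,\\
V_j(t)&:=\max_{0\le v\le2^j}\Big\|\sum_{t-v<s\le t}(z_s-z_{t,j})\Big\|.
\end{aligned}
$$

Here $\mu_{j,k}$ is the mass of the actions that have recently dropped out of use, and $V_j$ measures how uneven the recent play has been. The increments $\kappa_k$ control both.

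**Lemma 2 (Entropy Budget).** *We have $\kappa_k\ge0$ and $\sum_k\kappa_k\le3\ln n$. Moreover,*

$$
(\mathbb EV_j^2)^{1/2}\le\sqrt2\sum_{i<j}2^{(i+j)/2}\sqrt{\kappa_i},\qquad \mathbb E\mu_{j,k}\le4\sum_{i=j}^k\kappa_i.
$$

The slope is bounded by products of the two quantities.

**Lemma 3 (Product Bound).** *For $2^{k+1}\le t\le T$,*

$$
\sigma_{t,k}\le2^{1-k}+Y_k(t),\qquad\text{where}\quad Y_k:=3\cdot2^{-k}\sum_{j<k}\mu_{j,k}V_{j+2}.
$$

*Proof of Theorem 1.* Let $0<\theta\le1$, and suppose that every window of length at least $2^{k_0}$ has slope at most $\theta$. This holds for $k_0=0$ and $\theta=1$. Put $N:=\lceil C_1\theta^{-2/3}\ln n\rceil$, with $C_1$ large. We show that every window of length $T\ge2^{k_0+3N}$ has slope at most $\theta/2$.

By Lemma 2,

$$
\sum_k\sum_{i\le k}2^{-(k-i)/2}\kappa_i\le\frac{3\ln n}{1-2^{-1/2}}\le11\ln n.
$$

Hence some integer $k\in[k_0+N,k_0+2N)$ satisfies

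$$
\kappa_i\le2^{(k-i)/2}\kappa\quad\text{for all } i\le k,\qquad\text{where }\kappa:=\frac{11\ln n}{N}.
$$

For $j<k$, Lemma 2 now gives

$$
\mathbb E\mu_{j,k}\le C\,2^{(k-j)/2}\kappa,\qquad(\mathbb EV_{j+2}^2)^{1/2}\le C\,2^j\,2^{(k-j)/4}\sqrt\kappa.
$$

By the subadditivity of $y\mapsto y^{2/3}$ and Hölder's inequality,

$$
\mathbb EY_k^{2/3}\le C\,2^{-2k/3}\sum_{j<k}(\mathbb E\mu_{j,k})^{2/3}(\mathbb EV_{j+2}^2)^{1/3}\le C\kappa\sum_{j<k}2^{-(k-j)/6}\le C\kappa. \tag{4}
$$

For $2^{k+1}\le t\le T$, the number $\sigma_{t,k}$ is the slope of a window of length $2^k\ge2^{k_0}$, so it is at most $\theta$. Together with Lemma 3, this yields

$$
\sigma_{t,k}\le2^{1-k}+\min\{\theta,Y_k(t)\}\le2^{1-k}+\theta^{1/3}Y_k(t)^{2/3}.
$$

For the remaining $t$ we use $\sigma_{t,k}\le1$. The slope of the whole window equals $\mathbb E\sigma_{t,k}$. By (4), it is at most

$$
\frac{2^{k+1}}T+2^{1-k}+C\theta^{1/3}\kappa\le3\cdot2^{-N}+\frac{C\theta}{C_1}\le\frac\theta2,
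$$

provided that $C_1$ is large enough.

Apply this step with $\theta=1,\frac12,\frac14,\dots$ and sum the geometric series of the values $3N$. For every integer $q\ge0$, every window of length at least $n^{C2^{2q/3}}$ then has slope at most $2^{-q}$. The window $(0,t]$ has slope $\operatorname{gap}_t/2$, and $\operatorname{gap}_t\le2$ always holds. The theorem follows. ∎

**Remark.** With an entropy budget $\kappa$ at a given scale, a mass of order $\kappa$ can drop out of use, and the frequencies can move by order $\sqrt\kappa$. Growth of $h_t$ requires both, which explains the power $3/2$. Tracking unused actions goes back to Robinson (1951). Selecting a scale at which a bounded potential barely changes is a familiar device (see, e.g., Drucker, 2013; Tao, 2016).

## 5 Lower Bound

**Theorem 2 (Lower Bound without Ties).** *Let $0<\varepsilon\le10^{-6}$ and $n\ge\varepsilon^{-C}$. There are a skew matrix $A\in[-1,1]^{n\times n}$ and an integer $T\ge n^{c\varepsilon^{-2/3}}$ with the following property. Simultaneous fictitious play started from $i_1=j_1=1$ has unique best responses in rounds $2,\dots,T$, and*

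$$
\operatorname{gap}_t\ge\varepsilon,\qquad\forall t\le T.
$$

**Corollary 1 (Worst-Case Rate).** *For $n\ge C$ and $n\le t\le\exp(n^c)$, the supremum of $\operatorname{gap}_t$ over all $A\in[-1,1]^{n\times n}$ and all simultaneous runs is $\Theta((\ln n/\ln t)^{3/2})$. The same holds for runs with no ties in rounds $2,\dots,t$.*

The corollary follows from Theorem 1, and from Theorem 2 with $\varepsilon$ a small constant multiple of $(\ln n/\ln t)^{3/2}$.

From now on, fix $\varepsilon\le10^{-6}$. Let $K$ be the largest power of $4$ such that $64000\,\varepsilon K^{3/2}\le1$. Then $K\ge4$ and $K=\Theta(\varepsilon^{-2/3})$.

### 5.1 Tracks

We first allow ties and nonzero initial deficits, and we require the best payoff to grow by exactly $\varepsilon$ per round. The positive integer $P$ below is chosen later.

**Definition 2 (Track).** A track consists of a skew matrix $G$ on a finite set $S$ with entries in $[-1,1]$, a map $\operatorname{pos}:S\to\mathbb Z_P$, a vector $r_0\in\mathbb R^S$, and actions $a_1,\dots,a_\tau$ with $P\mid\tau$. Its deficits

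$$
r_t:=r_0+\sum_{s\le t}(\varepsilon\mathbf 1-Ge_{a_s})
$$

must satisfy the following conditions.

1. $r_t\ge0$ for $0\le t\le\tau$.
2. $r_{t-1}(a_t)=0$ for $1\le t\le\tau$.
3. If $0\le t\le\tau$ and $r_t(a)=0$, then $\operatorname{pos}(a)\equiv t+1\pmod P$.

The *mean payoff* of the track is $\bar G:=\tau^{-1}\sum_{s\le\tau}Ge_{a_s}$.

The *basic track* has $S=\{1,\dots,P\}$, $\operatorname{pos}(a)=a$, $\tau=P$, $a_t=t$, and

$$
G(a,a')=\varepsilon(1+1/P)\operatorname{sign}(a-a'),\qquad r_0(a)=\varepsilon(a-1)/P.
$$

It is a track because $r_t(a)=\varepsilon(a-1-t)/P$ for $t<a$, and $r_t(a)>0$ for $t\ge a$. It satisfies $r_0\le\varepsilon$ and $\|\bar G\|_\infty\le2\varepsilon\le1/6$.

### 5.2 Counters and Nesting

The main component is a sequence of mixed strategies that counts to $2^K$. Let $X:=\mathbb Z_4\times\{-1,0,1\}^2$ be a set of $36$ *labels*.

**Lemma 4 (Counter).** *There are a set $I$ of size $128K^5$, a skew matrix $M$ on $I\times X$ with entries in $[-\frac16,\frac16]$, maps $\chi_t:I\to X$ for $0\le t<2^K$, and nonnegative vectors $\rho_t\in\mathbb R^{I\times X}$ for $0\le t\le2^K$, with the following properties. Here $\pi_t$ is the uniform distribution on the graph of $\chi_t$.*

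*(a) Both $\rho_t$ and $\rho_{t+1}$ vanish on the graph of $\chi_t$.*

*(b) $\rho_{t+2}-\rho_t=2\varepsilon\mathbf 1-M(\pi_t+\pi_{t+1})$ for $0\le t\le2^K-2$.*

*(c) The map $t\mapsto(\chi_t(i))_{i\in I}$ is computed by a circuit of size $K^{O(1)}$.*

Assume that $|I|$ divides $P$, and identify $I$ with $\mathbb Z_{|I|}$. Given a track, put $\iota(a):=\operatorname{pos}(a)\bmod|I|$. We place this track inside the counter as follows.

The new actions are the triples $(u,x,a)\in\mathbb Z_4\times X\times S$, with position $\operatorname{pos}(a)$. We call $u$ the *clock*. Writing $b=(\iota(a),x)$ and $b'=(\iota(a'),x')$, define

$$
G'\big((u,x,a),(u',x',a')\big):=
\begin{cases}
G(a,a'),&u'=u,\\
2M(b,b')-\frac23,&u'=u+1,\\
\bar G(a')-\bar G(a),&u'=u+2,\\
2M(b,b')+\frac23,&u'=u+3.
\end{cases} \tag{5}
$$

For $0\le\ell<2^{K+1}$, *block* $\ell$ consists of the $\tau$ actions

$$
\big(\ell\bmod4,\ \chi_{\lfloor\ell/2\rfloor}(\iota(a_v)),\ a_v\big),\qquad v=1,\dots,\tau. \tag{6}
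$$

**Lemma 5 (Nesting).** *Suppose that $\|\bar G\|_\infty\le1/6$. With suitable initial deficits, the blocks $4,5,\dots,2^{K+1}-5$ form a track for $G'$, whose mean payoff is again bounded by $1/6$ in absolute value.*

Nesting thus multiplies the number of actions by $144$ and the length by $2^{K+1}-8\ge2^K$, while the slope stays equal to $\varepsilon$.

**Remark.** Daskalakis and Pan (2014) also embed one slow run in another. Cyclically played copies of a game that undo one another's progress appear in Wang (2025). What we need from (5) is that the payoff range and the slope are preserved at every depth, at a cost in actions that is independent of $K$.

### 5.3 Removing Ties

Let $P=3Q$, and divide the rounds into *segments* of length $Q$. Round $t$ lies in segment $\lceil t/Q\rceil$.

**Definition 3 (Computable Track).** A track of length $\tau$ is computable if its actions have binary codes of a common length such that the following hold.

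1. An action is determined by its position and its code.
2. There is a circuit of size at most $Q$, whose input is an $N$-bit integer with $2^N>\tau/Q+1$, that has the following property. For each position $u$ and each code coordinate, some node evaluates on input $\lceil t/Q\rceil$ to that coordinate of the code of $a_t$, for all rounds $t\equiv u\pmod P$.

**Lemma 6 (Tie Removal).** *Consider a computable track on $S$ of length $\tau$, with $r_0\le\varepsilon$. There is a skew matrix on $8|S|+1$ actions, with entries in $[-1,1]$, and an action $o$ such that simultaneous fictitious play started from $(o,o)$ has unique best responses in rounds $2,\dots,\tau$ and satisfies $\operatorname{gap}_t\ge\varepsilon$ for all $t\le\tau$.*

*Proof of Theorem 2.* Apply Lemma 5 to the basic track $m\ge1$ times. The resulting *long track* has $144^mP$ actions and length $P\Lambda$, where $\Lambda=(2^{K+1}-8)^m\ge2^{Km}$.

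*Step 1: making the initial deficits small.* Define

$$
l_0=0,\qquad l_w=l_{w-1}+\max\{1,\lfloor\varepsilon l_{w-1}\rfloor\},
$$

and let $W$ be the first index with $l_W\ge\Lambda$. Since $l_w\ge(1+\varepsilon/2)l_{w-1}$, we have $W=O(Km/\varepsilon)$.

For $1\le w\le W$, we define *piece* $w$ on its own set of actions. If $\varepsilon l_{w-1}<1$, it is a copy of the basic track. Otherwise it is a copy of the first $P(l_w-l_{w-1})$ rounds of the long track, restricted to the actions played in those rounds.

For $w\ge2$, the initial deficits $r_0^w$ of piece $w$ satisfy $r_0^w\le\varepsilon Pl_{w-1}$. This is clear for a basic piece. In the other case, each deficit vanishes at some time during the piece and falls by at most $1$ per round, so it starts at no more than the length of the piece.

Play the pieces in order, and keep the payoffs within each piece. Piece $1$ keeps its initial deficits. An action $a$ of piece $w\ge2$ receives the initial deficit $\varepsilon$, and its payoff against every action of an earlier piece is

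$$
\varepsilon-\frac{r_0^w(a)-\varepsilon}{Pl_{w-1}}\in(0,2\varepsilon].
$$

Skewness determines the remaining entries.

Before piece $w$, the deficit of $a$ moves linearly from $\varepsilon$ to $r_0^w(a)$, so it is positive until the piece begins. During the piece it evolves as in that piece alone. Afterwards it increases strictly. We have therefore obtained a track of length $T:=Pl_W\ge2^{Km}$, with at most $144^mPW$ actions and with initial deficits at most $\varepsilon$.

*Step 2: computability.* Code an action by its piece number and its $m$ clocks and labels, with zeros in place of the clocks and labels for basic pieces.

Given a segment number, a circuit finds the piece by comparison with the hard-wired numbers $3l_w$. It then computes the number of completed periods of length $P$ within the piece, and expands this number in base $2^{K+1}-8$. Each digit, plus $4$, is the block number $\ell$ at one level of nesting. For each level, the circuit outputs $\ell\bmod4$ and all the labels $\chi_{\lfloor\ell/2\rfloor}(i)$, $i\in I$. For a basic piece it outputs zeros instead. By (6), the position determines which outputs form the code of the current action.

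By Lemma 4(c), this circuit has size $(Km)^{O(1)}$, and it does not depend on $P$. We may therefore choose a multiple $Q=(Km)^{O(1)}$ of $|I|$ that exceeds its size, and set $P=3Q$.

*Step 3: counting the actions.* Lemma 6 gives a game with the required properties, and its number of actions is at most

$$
8\cdot144^mPW+1\le K^{C_2}C_2^m
$$

for some $C_2\ge2$. If $n\ge\varepsilon^{-C}$ with $C$ large, then $K^{C_2}\le\sqrt n$ and $C_2\le\sqrt n$. Take $m=\lfloor\ln n/(2\ln C_2)\rfloor\ge1$. The game then has at most $n$ actions, and $T\ge2^{Km}\ge n^{c\varepsilon^{-2/3}}$.

Finally, number $o$ as action $1$. Pad the game to size $n$ with actions that have payoff $-1$ against every original action and $0$ against one another. These change neither the run nor its gap. ∎

## 6 Conclusions and Future Work

For $n^{-c}\le\varepsilon\le c$, simultaneous fictitious play needs $n^{\Theta(\varepsilon^{-2/3})}$ rounds in the worst case, whether ties are broken adversarially or never occur after the first round.

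Three questions remain. We have not determined the joint dependence on $n$ and $\varepsilon$ for $\varepsilon<n^{-c}$. For alternating play we have proved only the upper bound. Finally, the best responses in Lemma 6 win by very small margins, so the rate under random perturbations of the payoffs may be different.

## A Proof of Lemma 1

We have $U_t(i,j)=\frac t2\big((A\bar y_t)_i-(A^\top\bar x_t)_j\big)$, which gives the formula for the gap.

In simultaneous play, and in the first round of either version, $a_t$ maximizes $U_{t-1}$. Since $G(a_t,a_t)=0$, it follows that $r_t(a_t)=h_t-h_{t-1}\le1$.

In alternating play with $t\ge2$, the action $j_t$ is optimal at time $t$. The action $i_t$ was optimal at time $t-1$, so at time $t$ its cumulative payoff is within $2$ of the best. The factor $\frac12$ in $G$ gives $r_t(a_t)\le1$. ∎

## B Proof of Lemma 2

Put $\Delta_i(t):=\|z_{t,i}-z_{t-2^i,i}\|$. The point $z_{t,i+1}$ is the midpoint of $(p,\sigma)=z_{t,i}$ and $(p',\sigma')=z_{t-2^i,i}$. By (2) and (3),

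$$
\Phi(z_{t,i+1})-\tfrac12\Phi(p,\sigma)-\tfrac12\Phi(p',\sigma')\ge\tfrac18\|p-p'\|_1^2+\tfrac18(\sigma-\sigma')^2\ge\tfrac1{16}\Delta_i(t)^2.
$$

Averaging over $t$ gives $0\le\mathbb E\Delta_i^2\le16\kappa_i$. Since $-\frac12\le\Phi\le2\ln n$, the telescoping sum $\sum_i\kappa_i$ is at most $2\ln n+\frac12\le3\ln n$.

*The bound on $V_j$.* Consider the partial sums of $(z_s)$ on $[t-2^j,t]$. Let $Z^{(i)}$ be their piecewise linear interpolant with nodes $t-l2^i$. Then $V_j(t)=\max\|Z^{(0)}-Z^{(j)}\|$. On a cell $[t'-2^{i+1},t']$ of $Z^{(i+1)}$, the norm of $Z^{(i)}-Z^{(i+1)}$ is largest at the midpoint, where it equals $2^{i-1}\Delta_i(t')$. Hence

$$
V_j(t)\le\sum_{i<j}2^{i-1}\Big(\sum_{0\le l<2^{j-i-1}}\Delta_i(t-l2^{i+1})^2\Big)^{1/2}.
$$

Minkowski's inequality gives

$$
(\mathbb EV_j^2)^{1/2}\le\sum_{i<j}2^{i-1}\,2^{(j-i-1)/2}\cdot4\sqrt{\kappa_i},
$$

which is the stated bound.

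*The bound on $\mu_{j,k}$.* For $0\le l<2^{k-j}$, the window that defines $p_{t+l2^j,k+1}$ contains $(t-2^k,t]$. Thus $p_{t,k}\le2p_{t+l2^j,k+1}$, and (2) gives

$$
\mu_{j,k}(t)\le2\operatorname{KL}(p_{t,j}\|p_{t+l2^j,k+1}).
$$

Average over $l$ and $t$, shift time, and add the nonnegative terms with $2^{k-j}\le l<2^{k+1-j}$. By (3),

$$
\mathbb E\mu_{j,k}\le\frac4{2^{k+1-j}}\sum_{0\le l<2^{k+1-j}}\mathbb E\operatorname{KL}(p_{t-l2^j,j}\|p_{t,k+1})=4\big(\mathbb EH(p_{t,k+1})-\mathbb EH(p_{t,j})\big).
$$

By convexity, $\mathbb E\sigma_{t,k+1}^2\le\mathbb E\sigma_{t,j}^2$. The right side is therefore at most $4\sum_{i=j}^k\kappa_i$. ∎

## C Proof of Lemma 3

Let $\Gamma(p,\sigma):=\sigma\mathbf 1-Gp$. Then $\|\Gamma z\|_\infty\le\|z\|$, and $r_s-r_{s-1}=\Gamma z_s$ for $1\le s\le T$. Since $G$ is skew and deficits are nonnegative,

$$
2^k\sigma_{t,k}=\langle p_{t,k},\,r_t-r_{t-2^k}\rangle\le\langle p_{t,k},r_t\rangle. \tag{7}
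$$

Take $a\in\operatorname{supp}p_{t,k}$, and let $t-w$ be the last round up to $t$ in which $a$ was played. If $w=0$, then $r_t(a)\le1$.

Otherwise, $2^j\le w<2^{j+1}$ for some $j<k$, and $p_{t,j}(a)=0$. Lemma 1 gives $r_{t-w}(a)\le1$, and $r_{t-2w}(a)\ge0$. Therefore

$$
\begin{aligned}
r_t(a)&\le2+(r_t-2r_{t-w}+r_{t-2w})(a)\\
&\le2+\Big\|2\sum_{t-w<s\le t}(z_s-z_{t,j+2})-\sum_{t-2w<s\le t}(z_s-z_{t,j+2})\Big\|\\
&\le2+3V_{j+2}(t).
\end{aligned}
$$

The actions with a given value of $j$ have $p_{t,k}$-mass at most $\mu_{j,k}(t)$. Substituting into (7) proves the lemma. ∎

## D Proof of Lemma 4

Put $D:=4K\ge16$ and $\delta:=1/(32\sqrt D)$. We use one result from design theory.

**Lemma 7 (Cameron and Seidel, 1973; see Boykin et al., 2005, Section 4).** *If $D$ is a power of $4$, then $\mathbb R^D$ has $D/2+1$ orthonormal bases such that any two vectors from different bases have inner product $\pm D^{-1/2}$.*

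From it we derive an exact, discrete form of Kashin's representation (cf. Lyubarskii and Vershynin, 2010).

**Lemma 8.** *There are a set $I$ of size $D^5/8$ and vectors $\xi_i,\eta_i\in\{-1,1\}^D$, $i\in I$, such that $|\langle\xi_i,\eta_{i'}\rangle|=\sqrt D$ for all $i,i'$, and the following holds. For each $v\in\mathbb Z^D$ with $\|v\|_\infty\le4$, there are $\alpha,\beta\in\{-1,0,1\}^I$ with*

$$
\frac1{|I|}\sum_i\alpha_i\xi_i=\frac1{|I|}\sum_i\beta_i\eta_i=\delta v.
$$

*They are computed from $v$ by a circuit of size $D^{O(1)}$.*

*Proof.* Rotate so that one basis in Lemma 7 is the standard basis. After multiplication by $\sqrt D$, the other $D/2$ bases consist of sign vectors. Split them into two families of $D/4$ bases, one for the $\xi_i$ and one for the $\eta_i$. Each family has $F:=D^2/4$ vectors. List each vector $J:=2FD$ times, so that $|I|=FJ=D^5/8$. By symmetry, we need only construct $\alpha$.

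Let $y$ be a unit vector. For each basis, consider the traceless matrices that are diagonal in that basis. These subspaces are mutually orthogonal in the Frobenius inner product, because all squared inner products between different bases are equal.

The projection of $yy^\top-\mathrm{Id}/D$ onto the subspace of a basis $(b_l)$ has squared norm $\sum_l\langle y,b_l\rangle^4-1/D$. By Bessel's inequality, these numbers sum to at most $1$. For $\xi$ uniform in the first family, it follows that

$$
\mathbb E\langle y,\xi\rangle^2=1,\qquad\mathbb E\langle y,\xi\rangle^4\le\frac{D^2}{F}\Big(1+\frac14\Big)=5.
$$

Hölder's inequality now gives $\mathbb E|\langle y,\xi\rangle|\ge5^{-1/2}$.

The compact convex set $\{\mathbb E[\lambda(\xi)\xi]:|\lambda|\le\frac12\}$ has support function $\frac12\mathbb E|\langle\cdot,\xi\rangle|$. It therefore contains the Euclidean ball of radius $1/(2\sqrt5)$. Since $\|\delta v\|_2\le1/8$, there are coefficients $|\lambda(\xi)|\le\frac12$ with

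$$
\sum_\xi J\lambda(\xi)\,\xi=|I|\delta v.
$$

This is a rational linear feasibility problem, so a solution can be found in polynomial time (Khachiyan, 1979).

Round each $J\lambda(\xi)$ to a nearest multiple of $D$. The integer $|I|\delta=D^{9/2}/256$ is a multiple of $D$. Hence the residual vector $w$ lies in $D\mathbb Z^D$, and $\|w\|_\infty\le FD/2=J/4$.

Expand $w$ in one basis of the family. The coefficients $\langle w,\xi\rangle/D$ are integers of absolute value at most $J/4$. Adding them to the rounded coefficients gives integers $\nu(\xi)$ with

$$
\sum_\xi\nu(\xi)\,\xi=|I|\delta v,\qquad|\nu(\xi)|\le J/2+D/2+J/4\le J.
$$

Set $\alpha_i=\operatorname{sign}\nu(\xi)$ on the first $|\nu(\xi)|$ copies of $\xi$, and $\alpha_i=0$ on the others. With the bases hard-wired, every step takes polynomial time. ∎

*Proof of Lemma 4.* *Step 1: a counter in $\mathbb R^D$.* Index the coordinates of $\mathbb R^4$ by $\mathbb Z_4$, and put

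$$
\mathsf h=(1,1,-1,-1)^\top,\qquad\mathsf l=(1,-1,1,-1)^\top.
$$

Let $E$ be the skew matrix with $E(j,j+1)=2$, $E(j,j-1)=-2$, and zeros elsewhere. Define

$$
R:=E+\mathsf h\mathsf h^\top-\mathsf l\mathsf l^\top=
\begin{pmatrix}0&4&-2&-2\\0&0&2&-2\\-2&-2&0&4\\2&-2&0&0\end{pmatrix}.
$$

Its rows sum to zero, and $R(j,j-1)\le0=R(j,j)\le R(j,j+1)$.

Index the coordinates of $\mathbb R^D$ by the pairs $(k,j)$ with $0\le k<K$ and $j\in\mathbb Z_4$. The *phase* of level $k$ at time $t$ is $j_k(t):=\lfloor t/2^k\rfloor\bmod4$. Put $s_t:=\sum_ke_{(k,j_k(t))}$.

Since the rows of $R$ sum to zero, there is a periodic sequence $q_t(k,j)$ with

$$
q_{t+1}(k,j)-q_t(k,j)=R(j,j_k(t))
$$

that vanishes throughout phase $j$, both endpoints included. It is nondecreasing in phase $j+1$, linear in phase $j+2$, and nonincreasing in phase $j+3$. Hence $q_t\ge0$.

Let $\mathsf h_k,\mathsf l_k\in\mathbb R^D$ be the copies of $\mathsf h,\mathsf l$ on level $k$. Define the skew matrix

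$$
B:=\operatorname{diag}(E,\dots,E)+\sum_{k=0}^{K-2}\big(\mathsf h_k\mathsf l_{k+1}^\top-\mathsf l_{k+1}\mathsf h_k^\top\big).
$$

Its rows have $\ell_1$-norm at most $12$. Also, $Bs_t$ is an integer vector with $\|Bs_t\|_\infty\le4$.

Adjacent levels share one binary digit of $t$:

$$
\langle\mathsf l_k,s_t\rangle=(-1)^{\lfloor t/2^k\rfloor},\qquad\langle\mathsf h_k,s_t\rangle=(-1)^{\lfloor t/2^{k+1}\rfloor}.
$$

Comparing $R$ with $B$ therefore gives

$$
q_{t+1}-q_t=Bs_t+\mathsf h_{K-1}-(-1)^t\,\mathsf l_0,\qquad0\le t<2^K. \tag{8}
$$

*Step 2: embedding in a simplex.* Take $I$ from Lemma 8, so that $|I|=128K^5$. Assign a level $k(i)$ to each $i\in I$, using all levels equally often. To $b=(i,(j,\alpha,\beta))\in I\times X$, attach the three vectors

$$
e(b):=e_{(k(i),j)},\qquad f(b):=\alpha\xi_i,\qquad g(b):=\beta\eta_i.
$$

Define $\chi_t(i):=(j_{k(i)}(t),\alpha_i,\beta_i)$, where $\alpha$ represents $s_t$ and $\beta$ represents $Bs_t$ as in Lemma 8. Then (c) holds, and

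$$
\mathbb E_{\pi_t}e=s_t/K,\qquad\mathbb E_{\pi_t}f=\delta s_t,\qquad\mathbb E_{\pi_t}g=\delta Bs_t. \tag{9}
$$

Using primes for the vectors attached to $b'$, set

$$
\omega(b,b'):=\langle e,g'\rangle-\langle g,e'\rangle+\langle e,Bf'\rangle+\langle f,Be'\rangle-\frac{\langle f,g'\rangle-\langle g,f'\rangle}{K\delta}.
$$

This matrix is skew. Since $\sqrt D/(K\delta)=128$, we have $|\omega|\le1+1+12+12+256=282$.

When we average over $b'\sim\pi_t$ using (9), the terms containing $f$ and $g$ cancel. What remains is

$$
(\omega\pi_t)(b)=2\delta\langle e,Bs_t\rangle. \tag{10}
$$

Finally, define

$$
M(b,b'):=-\frac{\varepsilon K}{2\delta}\,\omega(b,b')-\varepsilon K\langle\mathsf h_{K-1},e-e'\rangle,\qquad\rho_t(b):=\varepsilon K\langle e,q_t\rangle.
$$

The matrix $M$ is skew. We have $\varepsilon K/(2\delta)=32\varepsilon K^{3/2}\le1/2000$, so $|M|\le283/2000<1/6$. Nonnegativity of $\rho_t$ and property (a) follow from the properties of $q_t$.

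For $t<2^K$ we have $\langle\mathsf h_{K-1},s_t\rangle=1$. Thus (8), (9) and (10) give

$$
(M\pi_t)(b)=\varepsilon-\varepsilon K\langle e,Bs_t+\mathsf h_{K-1}\rangle=\varepsilon-\big(\rho_{t+1}-\rho_t\big)(b)-(-1)^t\varepsilon K\langle e,\mathsf l_0\rangle.
$$

Adding this identity for $t$ and $t+1$ proves (b). ∎

## E Proof of Lemma 5

The matrix (5) is skew and has entries in $[-1,1]$. We record two facts.

- Since $\operatorname{pos}(a_v)\equiv v$, each index $\iota(a_v)$ occurs equally often. The pairs $b$ played in block $\ell$ therefore have empirical distribution $\pi_{\lfloor\ell/2\rfloor}$.
- Since $G$ is skew, $\sum_v\bar G(a_v)=0$.

First play all $2^{K+1}$ blocks. Fix an action $(u,x,a)$ with $u\in\{0,1,2,3\}$, and let $b=(\iota(a),x)$. Call the blocks $\ell\equiv u\pmod4$ its *own* blocks. We claim that, for a suitable initial value, its deficit after $v$ rounds of each own block $\ell$ is

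$$
r_v(a)+2\tau\rho_{\lceil\ell/2\rceil}(b),\qquad0\le v\le\tau. \tag{11}
$$

Choose the initial value so that (11) holds for $\ell=u$ and $v=0$. Within an own block, the first line of (5) extends (11) from $v=0$ to all $v$.

Now suppose that block $\ell+4$ exists, and put $t=\lceil\ell/2\rceil\le2^K-2$. The total payoffs of the action during the blocks $\ell,\dots,\ell+3$ are, in order,

$$
\tau\bar G(a),\qquad2\tau(M\pi_t)(b)-\tfrac23\tau,\qquad-\tau\bar G(a),\qquad2\tau(M\pi_{t+1})(b)+\tfrac23\tau. \tag{12}
$$

By Lemma 4(b), its deficit changes over these four blocks by

$$
4\tau\varepsilon-2\tau\big(M(\pi_t+\pi_{t+1})\big)(b)=2\tau(\rho_{t+2}-\rho_t)(b).
$$

This proves (11) by induction.

By (11), the deficit is nonnegative during own blocks, and it vanishes there only if $\operatorname{pos}(a)\equiv v+1$. For the action about to be played, the first term of (11) vanishes by Definition 2. The second term vanishes by Lemma 4(a), because $\lceil\ell/2\rceil\in\{\lfloor\ell/2\rfloor,\lfloor\ell/2\rfloor+1\}$.

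Strictly between two own blocks, the deficit is positive:

- In block $\ell+1$, it rises by at least $\frac13+\varepsilon$ per round.
- In block $\ell+2$, it falls by at most $\frac13-\varepsilon$ per round, so it stays positive.
- In block $\ell+3$, it decreases strictly and ends at the nonnegative value given by (11).

Delete the first four and the last four blocks. Every remaining time lies between the start of the first own block and the end of the last own block of each action. Since $P\mid\tau$, all three conditions of Definition 2 hold.

The number of remaining blocks is a multiple of $4$. In any four consecutive blocks, the terms $\pm\tau\bar G(a)$ and $\pm\frac23\tau$ cancel as in (12). The two other terms are each at most $\tau/3$ in absolute value. The new mean payoff is therefore bounded by $1/6$. ∎

## F Proof of Lemma 6

We let the cumulative payoffs evaluate the circuit. Intermediate values are erased in reverse order, as in Bennett (1973). An extra first action supplies the initial deficits, as in Wang (2025).

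*Step 1: threshold form.* Pad the circuit with gates to exactly $Q$ nodes. Order the nodes topologically, starting with the input bits from the most significant one. Let $y_g(\ell)$ be the value of node $g$ on input $\ell$.

For each $g$ there is an affine function $L_g(\ell,y_1,\dots,y_{g-1})$ that is positive when $y_g=1$ and negative when $y_g=0$. For an input node, take

$$
L_g=\ell-\sum_{g'<g}2^{N-g'}y_{g'}-2^{N-g}+\tfrac12.
$$

For a NAND gate with inputs $g'$ and $g''$, take $L_g=\frac32-y_{g'}-y_{g''}$.

*Step 2: registers.* Append three *work bits*, indexed by $\mathbb Z_3$, to each action. Extend $G$, $r_t$ and $\operatorname{pos}$ so that they ignore these bits. We extend $a_t$ to an action $\tilde a_t$ by prescribing work bit $\theta$ as follows. For each $\ell\equiv\theta\pmod3$, it equals

- $y_g(\ell)$ in the $g$-th round of segment $\ell-1$, which *writes* node $g$;
- $0$ throughout segment $\ell$;
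- $y_g(\ell)$ in the $g$-th round from the end of segment $\ell+1$, which *erases* node $g$.

Only inputs $0\le\ell\le\tau/Q+1$ occur. For each work bit, the position of a round determines which case applies and which node is involved.

*Register* $(\theta,g)$ equals an initial constant, plus the sum of work bit $\theta$ over the past rounds in which it wrote $g$, minus its sum over the past rounds in which it erased $g$. The initial constants are $y_g(0)$, $y_g(1)$ and $0$ for $\theta=0$, $1$ and $2$, respectively.

When node $g$ is written or erased for $\ell$, each register $(\theta,g')$ with $g'<g$ holds $y_{g'}(\ell)$. During segment $\ell$, every register $(\theta,g')$ holds $y_{g'}(\ell)$.

*Step 3: decisions.* A *decision* $d$ is a pair consisting of a position $u$ and a bit coordinate, which is either a code coordinate or a work bit. Let $f_d(a)$ equal that bit of $a$ if $\operatorname{pos}(a)=u$, and let it be $0$ otherwise. The *rank* $|d|$ is $g$ if $d$ writes or erases node $g$, and it is $Q+1$ otherwise.

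For each $d$, there are a constant $\psi_d^0$ and a function

$$
\varphi_d\in\operatorname{span}\big(\{1\}\cup\{f_{d'}:|d'|<|d|\}\big) \tag{13}
$$

with the following property. In every round $t\equiv u\pmod P$, the number

$$
\psi_d(t):=\psi_d^0+\sum_{s<t}\varphi_d(\tilde a_s)
$$

is positive if $f_d(\tilde a_t)=1$ and negative if $f_d(\tilde a_t)=0$. There are three cases.

- For writing or erasing node $g$, apply $L_g$ to $\ell$ and the registers of the earlier nodes. At a fixed position, $\ell$ is an affine function of $t$, so this has the required form.
- For a code coordinate, take the register that holds the corresponding node of Definition 3 during the current segment, minus $\frac12$.
- For a work bit that is prescribed to be $0$ throughout the segment, take the constant $-1$.

*Step 4: perturbation.* Add an action $o$. For a small $\zeta>0$ and $a,a'\ne o$, define a skew matrix by

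$$
\begin{aligned}
\widehat G(a,a')&:=G(a,a')+\sum_d\zeta^{|d|}\big(f_d(a)\varphi_d(a')-\varphi_d(a)f_d(a')\big),\\
\widehat G(a,o)=-\widehat G(o,a)&:=2\varepsilon-r_0(a)+\sum_d\zeta^{|d|}\psi_d^0f_d(a).
\end{aligned}
$$

Let $1\le t\le\tau$. After the $t$ actions $o,\tilde a_1,\dots,\tilde a_{t-1}$, the cumulative payoff of $a\ne o$ is

$$
\varepsilon(t+1)-r_{t-1}(a)+\sum_d\zeta^{|d|}\Big(f_d(a)\psi_d(t)-\varphi_d(a)\sum_{s<t}f_d(\tilde a_s)\Big). \tag{14}
$$

For $a=\tilde a_t$, this equals $\varepsilon(t+1)+O(\zeta)$. Since $r_0\le\varepsilon$, the cumulative payoff of $o$ is nonpositive for small $\zeta$. Hence, for small $\zeta$, the action $\tilde a_t$ strictly beats $o$ and every action with $r_{t-1}(a)>0$.

Now let $a\ne\tilde a_t$ satisfy $r_{t-1}(a)=0$. By Definition 2, it has the same position as $\tilde a_t$, so the two differ in a code coordinate or a work bit. Let $g$ be the least rank of a decision $d$ with $f_d(a)\ne f_d(\tilde a_t)$.

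By (13), we have $\varphi_d(a)=\varphi_d(\tilde a_t)$ whenever $|d|\le g$. The advantage of $\tilde a_t$ over $a$ in (14) is therefore

$$
\zeta^g\sum_{d:\ |d|=g,\ f_d(a)\ne f_d(\tilde a_t)}|\psi_d(t)|+O(\zeta^{g+1}),
$$

which is positive for small $\zeta$.

There are finitely many comparisons. A single $\zeta$ thus makes every $\tilde a_t$ the unique maximizer, with payoff at least $\varepsilon t$, and also ensures $|\widehat G|\le2$.

Take $A=\widehat G/2$. In a skew game, two players with the same history have the same best responses. Starting from $(o,o)$, both therefore play $\tilde a_1,\tilde a_2,\dots$, and

$$
\operatorname{gap}_t=2\max_a\,(A\bar x_t)_a\ge\varepsilon,\qquad\forall t\le\tau.\qquad∎
$$
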